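# Achievable Realized Scores of Sequential Predictors of Binary Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cover characterized the expected scores that a random predictor can achieve on the binary sequences of length $n$. We characterize the achievable *distributions* of the score, for predictors that may remember their own guesses. We then take any target score that changes by at most one when one digit changes, and ask how far it must be lowered to be met on every sequence with probability at least $1-\varepsilon$, where $\varepsilon\le 1/2$. A counting formula gives the excess over Cover's value to within a factor $1-1/e$ and an additive term $60\sqrt n$. No formula that depends only on the list of the target's values can have a better factor.

## 1 Introduction

A predictor guesses the digits of $\Theta\in\{0,1\}^n$ one at a time, and its score $S$ is the number of correct guesses. Cover [1] determined which functions of $\Theta$ can be the winnings of a sequence of bounded bets, and hence which can be the expected score. Following [2], call a target $\phi:\{0,1\}^n\to\mathbb R$ **stable** if changing one digit changes $\phi$ by at most 1. For a stable target, Cover's theorem says that $\mathbb E S\ge\phi(\Theta)-x$ can be guaranteed on all sequences exactly when the handicap $x$ is at least

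$$\mu=2^{-n}\sum_\Theta\phi(\Theta)-\frac n2 .$$

This result gives the minimax expected regret against static experts [3]. It has been extended to larger alphabets [2], and to efficient algorithms for real outcomes and convex targets [4]. Its two-expert case has been carried to unknown horizons [5] and to five experts [6]. In these results the predictor's own randomization is averaged out.

We study the score actually obtained. Let $0<\varepsilon\le1/2$ and $L=\ln(1/\varepsilon)$. Let $r=r(\phi,\varepsilon)$ be the infimum of the handicaps $x$ for which some predictor satisfies

$$P_\Theta\{S<\phi(\Theta)-x\}\le\varepsilon\quad\text{for every }\Theta. \tag{1.1}$$

The standard general bound adds the Hoeffding–Azuma deviation to Cover's value [7, Chapter 4]:

$$r\le\mu+\sqrt{nL/2}. \tag{1.2}$$

Its second term ignores the target. Variance-sensitive martingale inequalities can reduce it for particular predictors, but they give no converse. We know of no published two-sided estimate for general stable targets.

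List the values of $\phi$ as $\phi_{(1)}\le\dots\le\phi_{(2^n)}$. Let $s_{(1)}\le\dots\le s_{(2^n)}$ be the list in which each integer $l$ occurs $\binom nl$ times. Cover's value $\mu$ is the average of $\phi_{(i)}-s_{(i)}$. Define

$$\rho=\min_{1\le i\le 2^n}\left[\phi_{(i)}-s_{(\lfloor\varepsilon i\rfloor+1)}\right]. \tag{1.3}$$

Our main result, Theorem 4.1, is that for every $n$, every stable $\phi$ and every $\varepsilon\le1/2$,

$$\left(1-\tfrac1e\right)(\rho-\mu)-60\sqrt n\;\le\; r-\mu\;\le\;\rho-\mu. \tag{1.4}$$

No symmetry or convexity of $\phi$ is assumed. The upper bound is never worse than (1.2), and it holds even against an opponent who watches the past guesses. The lower bound needs only sequences fixed in advance.

Theorem 4.2 shows that both ends of (1.4) are approached by the same targets, with their digits presented in two different orders. Section 3 gives exact extensions of Cover's theorem to distributions and to nonlinear losses.

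Three classical tools are used: backward induction through matrix games [8], exponential certainty equivalents [9], and Cramér's change of measure.

## 2 Deterministic Predictors

**Definition 2.1 (Predictors and Opponents).** *A **predictor** draws its guess $\delta_k\in\{0,1\}$ with probabilities that depend on the earlier digits and the earlier guesses.*

- *It is **deterministic** if these probabilities are all 0 or 1.*
- *It is **of Cover's type** if they depend only on the earlier digits.*

*An **opponent** draws $\Theta_k$ from the same information, conditionally independently of $\delta_k$. A fixed sequence is a special opponent.*

By conditioning, any randomized sequential rule can be written in this form. We write $P_\Theta$ for the law of the guesses on the fixed sequence $\Theta$, and

$$c_k=\mathbf 1\{\delta_k=\Theta_k\},\qquad S_k=c_1+\dots+c_k,\qquad S=S_n .$$

The letter $\theta$ denotes a prefix, and $\Theta\succeq\theta$ means that $\Theta$ extends $\theta$. Also $\bar y=1-y$ and $x_+=\max(x,0)$.

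**Theorem 2.1 (Cover [1]).** *The ordered scores of a deterministic predictor are $s_{(1)},\dots,s_{(2^n)}$. Consequently every predictor satisfies*

$$\sum_\Theta P_\Theta\{S=l\}=\binom nl. \tag{2.1}$$

*Proof:* For a deterministic predictor, $\Theta$ can be recovered digit by digit from $(c_1,\dots,c_n)$, so this correspondence is a bijection. Every predictor is a mixture of deterministic ones. ∎

## 3 Sequential Betting with Random Signs

A guess is a unit bet with a random sign, and the net winnings are $2S-n$. Averaging over the signs gives Cover's bets in $[-1,1]$. Here we keep the randomness.

### 3.1 Achievable Distributions

Fix a predictor and a prefix $\theta$ of length $k$. Let $g_\theta(z)=\mathbb E z^{S_k}$ on this prefix. For $k<n$, let $h_{\theta,y}(z)=\mathbb E[z^{S_k}\mathbf 1\{\delta_{k+1}=y\}]$. Then

$$g_\theta=h_{\theta,0}+h_{\theta,1},\qquad g_{\theta y}=z\,h_{\theta,y}+h_{\theta,\bar y}. \tag{3.1}$$

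In particular $g_{\theta0}+g_{\theta1}=(1+z)g_\theta$. Solving backward from the terminal distributions gives

$$g_\theta=\frac{\sum_{\Theta\succeq\theta}g_\Theta}{(1+z)^{n-k}},\qquad h_{\theta,y}=\frac{z\,g_{\theta y}-g_{\theta\bar y}}{z^2-1}. \tag{3.2}$$

Conversely, start from proposed generating functions $g_\Theta$ and define $g_\theta$ and $h_{\theta,y}$ by (3.2). Then (3.1) holds identically. Suppose that $g_\emptyset=1$ and that every $h_{\theta,y}$ is a polynomial with nonnegative coefficients. At prefix $\theta$ and score $s$, guess $y$ with probability equal to the ratio of the coefficients of $z^s$ in $h_{\theta,y}$ and in $g_\theta$, and guess arbitrarily if the latter vanishes. By (3.1) and induction, the score on each prefix $\theta$ has generating function $g_\theta$. We have proved the following.

**Theorem 3.1.** *Let $g_\Theta$, $\Theta\in\{0,1\}^n$, be generating functions of distributions on $\{0,\dots,n\}$. Some predictor has these score distributions if and only if*

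$$\sum_\Theta g_\Theta(z)=(1+z)^n \tag{3.3}$$

*and every $h_{\theta,y}$ in (3.2) is a polynomial with nonnegative coefficients.*

Cover's two conditions appear at $z=1$. The derivative of (3.3) there says that the expected winnings sum to zero. The inequalities $h_{\theta,y}(1)\ge0$ say that $|g'_{\theta1}(1)-g'_{\theta0}(1)|\le1$, which is the bound on the bets.

### 3.2 Achievable Expected Losses

Let $u(\Theta,s)$ be the loss incurred when the sequence is $\Theta$ and the score is the integer $s$. Call $u$ **stable** if

$$u(\Theta,s+1)\le u(\Theta',s)\quad\text{whenever $\Theta,\Theta'$ differ in at most one digit.} \tag{3.4}$$

Every nondecreasing function of $\phi(\Theta)-s$, with $\phi$ stable, is a stable loss.

Put $u_\Theta(s)=u(\Theta,s)$. Suppose that functions satisfying (3.4) have been defined on the prefixes of length $k+1$. For $\theta$ of length $k$, write

$$a_y=u_{\theta y}(s),\qquad b_y=u_{\theta y}(s+1),\qquad \Gamma=a_0+a_1-b_0-b_1 .$$

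Consider the $2\times2$ game in which the digit $y$ costs $b_y$ if guessed and $a_y$ if missed. By (3.4), $\max(b_0,b_1)\le\min(a_0,a_1)$. If $\Gamma>0$, the numbers

$$p=\frac{a_1-b_0}{\Gamma},\qquad q=\frac{a_0-b_0}{\Gamma}$$

therefore lie in $[0,1]$. Guessing 1 with probability $p$ gives, for either digit, the expected cost

$$u_\theta(s):=\frac{a_0a_1-b_0b_1}{\Gamma}. \tag{3.5}$$

Playing the digit 1 with probability $q$ gives the same expected cost for either guess. If $\Gamma=0$, all four entries agree, and $u_\theta(s)$ is their common value.

Thus $u_\theta(s)$ is the value of the matrix game. A value is nondecreasing in each entry, so (3.4) passes to the prefixes of length $k$. Continue to the empty prefix and set $V(u)=u_\emptyset(0)$. If either side uses the probabilities above, then $u_{\Theta_1\cdots\Theta_k}(S_k)$ is a martingale whatever the other side does. This gives the next result.

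**Theorem 3.2.** *Let $u$ be a stable loss. Some predictor has expected loss exactly $V(u)$ against every opponent, and some opponent inflicts expected loss exactly $V(u)$ on every predictor. Hence $\mathbb Eu\le0$ can be guaranteed against all opponents if and only if $V(u)\le0$.*

### 3.3 Examples

In both examples $\phi$ is stable.

#### 3.3.1 Example 1 - linear loss

For $u=\phi-s$, the recursion (3.5) reads $u_\theta(s)=(a_0+a_1-1)/2$. So $V(u)=\mu$, and we recover Cover's theorem for stable targets.

#### 3.3.2 Example 2 - exponential loss

For $\lambda>0$ and a prefix $\theta$ of length $k$, put

$$m_\theta(\lambda)=\frac1\lambda\ln\frac{(1+e^{-\lambda})^{n-k}}{\sum_{\Theta\succeq\theta}e^{-\lambda\phi(\Theta)}}. \tag{3.6}$$

Extend this to $\lambda=0$ by continuity and write $m=m_\emptyset$. Then $m_\Theta(\lambda)=\phi(\Theta)$ and $m(0)=\mu$.

For $u=e^{\lambda(\phi-s)}$, substitution in (3.5) gives $u_\theta(s)=e^{\lambda(m_\theta(\lambda)-s)}$, and $p$ does not depend on $s$. So a predictor of Cover's type achieves

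$$\mathbb E\,e^{\lambda(\phi-S)}=e^{\lambda m(\lambda)} \tag{3.7}$$

against every opponent.

**Lemma 3.3.** *For a proper prefix $\theta$, let $\Delta_y(\nu)=m_{\theta y}(\nu)-m_\theta(\nu)$.*

*(a) $0\le\Delta_y(\nu)\le1$ and $\Delta_0(\nu)+\Delta_1(\nu)\le1$.*

*(b) If $0\le\nu\le\lambda$, then $\sum_y e^{-\lambda\Delta_y(\nu)}\le1+e^{-\lambda}$, with equality when $\nu=\lambda$.*

*(c) Each $m_\theta$ is nondecreasing, and $m(\lambda)\le\mu+\lambda n/8$.*

*Proof:* Pairing the extensions of $\theta0$ and $\theta1$ in (3.6) shows that $|m_{\theta0}-m_{\theta1}|\le1$. Moreover $m_\theta(\lambda)=T_\lambda(m_{\theta0}(\lambda),m_{\theta1}(\lambda))$, where

$$T_\lambda(x_0,x_1)=\frac1\lambda\ln\frac{1+e^{-\lambda}}{e^{-\lambda x_0}+e^{-\lambda x_1}}=\frac{x_0+x_1-1}2+\int_{|x_0-x_1|/2}^{1/2}\tanh(\lambda v)\,dv .$$

For $|x_0-x_1|\le1$ the integral lies between $0$ and $(1-|x_0-x_1|)/2$, which gives (a).

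The integral is also nondecreasing in $\lambda$. Hence $m_\theta(\nu)\le T_\lambda(m_{\theta0}(\nu),m_{\theta1}(\nu))$ for $\nu\le\lambda$, which gives (b).

Finally, $T_\lambda$ increases in each argument and the integral is at most $\lambda/8$. Backward induction gives (c). ∎

## 4 Random Predictors at a Prescribed Confidence

Define

$$R=\inf_{\lambda>0}\left[m(\lambda)+\frac L\lambda\right]-\mu .$$

By Lemma 3.3(c), $0\le R\le\sqrt{nL/2}$.

**Theorem 4.1.** *For every $n\ge1$, every stable $\phi$ and every $0<\varepsilon\le1/2$,*

$$\mu+\left(1-\tfrac1e\right)R-60\sqrt n\;\le\; r\;\le\;\rho\;\le\;\mu+R. \tag{4.1}$$

*In particular (1.4) holds. The handicap $\rho$ suffices against every opponent.*

The proof occupies Sections 4.1 and 4.2.

### 4.1 Sufficient Handicaps

Apply Theorem 3.2 to the stable loss $u=\mathbf 1\{s<\phi(\Theta)-\rho\}$. The resulting predictor fails with the same probability $V$ against every opponent. We may therefore estimate $V$ on whichever sequences we like.

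Let $i$ attain the minimum in (1.3), and let $T$ consist of $i$ sequences with the smallest values of $\phi$. On $T$, failure implies $S<s_{(\lfloor\varepsilon i\rfloor+1)}$. By (2.1),

$$iV=\sum_{\Theta\in T}P_\Theta\{S<\phi(\Theta)-\rho\}\le\sum_\Theta P_\Theta\{S<s_{(\lfloor\varepsilon i\rfloor+1)}\}\le\varepsilon i .$$

Thus $V\le\varepsilon$ and $r\le\rho$.

Next, $\phi_{(i)}\ge\rho+s_{(\lfloor\varepsilon i\rfloor+1)}$ for every $i$. For $\lambda>0$ it follows that

$$\sum_\Theta e^{-\lambda\phi(\Theta)}\le e^{-\lambda\rho}\int_0^{2^n}e^{-\lambda s_{(\lfloor\varepsilon v\rfloor+1)}}\,dv\le\frac{e^{-\lambda\rho}(1+e^{-\lambda})^n}{\varepsilon}.$$

This says that $\rho\le m(\lambda)+L/\lambda$. Hence $\rho\le\mu+R$.

### 4.2 Necessary Handicaps

Fix any predictor. If $\Theta$ is uniform, then $\phi$ and $S$ each have variance at most $n/4$. So $\phi-S$ has mean $\mu$ and variance at most $n$, and Cantelli's inequality gives $r\ge\mu-\sqrt n$. This proves the lower bound in (4.1) when $R<93\sqrt n$. Assume from now on that $R\ge93\sqrt n$.

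The plan is to make the predictor unlucky, at a rate that only decreases with time. There are so few decreasing schedules that a sequence drawn in advance can afford to guess the right one.

**Step 1: unlucky guesses.** Suppose that $\lambda_k\ge0$ is chosen from the history before round $k$. Let $Q$ be the law under which $\delta_k$ is drawn as the predictor prescribes, and $\Theta_k$ is then made equal to $\delta_k$ with probability $1/(1+e^{\lambda_k})$. Thus

$$Q(\Theta,\delta)=P_\Theta(\delta)\prod_{k=1}^n\frac{e^{-\lambda_kc_k}}{1+e^{-\lambda_k}}. \tag{4.2}$$

Under $Q$, for each $\nu\ge0$, the variable $c_k-\Delta_{\Theta_k}(\nu)$ lies in $[-1,1]$. Its conditional mean given the past satisfies

$$\mathbb E_Q[c_k-\Delta_{\Theta_k}(\nu)\mid\text{past}]\ge-\frac{\lambda_k}2,\qquad \mathbb E_Q[c_k-\Delta_{\Theta_k}(\lambda_k)\mid\text{past}]\le0. \tag{4.3}$$

To see this, condition also on $\delta_k$. Both digits then have probability within $\lambda_k/4$ of $1/2$, so Lemma 3.3(a) gives the first inequality. By Lemma 3.3(b), $\exp(\lambda_k[c_k-\Delta_{\Theta_k}(\lambda_k)])$ has conditional mean 1. Jensen's inequality gives the second inequality for $\lambda_k>0$, and continuity gives it for $\lambda_k=0$.

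We shall return from $Q$ to fixed sequences as follows. If $w\ge0$ and $Q(\Theta,\delta)\le e^{H}w(\Theta)P_\Theta(\delta)$ throughout an event $\mathcal E$, then summation gives

$$\max_\Theta P_\Theta(\mathcal E)\ge\frac{e^{-H}Q(\mathcal E)}{\sum_\Theta w(\Theta)}. \tag{4.4}$$

**Step 2: the schedule.** Put

$$\Lambda=\frac{eL}R,\qquad A=\Lambda\sqrt n,\qquad J=\lceil A\rceil,\qquad\eta=\frac\Lambda J,$$

$$\beta=1-\frac1e-\frac{34\sqrt n}R>0,\qquad x=\mu+\beta R .$$

Then $\eta\le1/\sqrt n$. Since $L\ge2R^2/n$, we also have $A\ge R/\sqrt n\ge1$. For $0\le i\le J$ define the reserves

$$X_k^i=x+S_k-m_{\Theta_1\cdots\Theta_k}(i\eta).$$

They are nonincreasing in $i$, and at time $n$ they all equal $x+S-\phi$. Also $X_0^J\le0$, because $m(\Lambda)\ge\mu+R-L/\Lambda\ge x$.

Let $\ell=\lceil\sqrt n/\Lambda\rceil$. The *checkpoints* are the times $0,\ell,2\ell,\dots$ below $n$, together with $n$. They divide the rounds into $M\le A+1$ intervals.

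Let $\tau_i$ be the first checkpoint at which $X^i\le0$, or $n$ if there is none. Then $\tau_0\ge\tau_1\ge\dots\ge\tau_J=0$. In round $k$ use

$$j_k=\#\{i:\tau_i\ge k\},\qquad\lambda_k=j_k\eta .$$

The level $j_k$ is known before round $k$. It is nonincreasing in $k$, lies in $\{0,\dots,J\}$, and is constant on each interval. There are at most $\binom{M+J}{J}\le2^{M+J}$ schedules with these properties.

**Step 3: the score is low under $Q$.** Let $j=j_n$. Then $\tau_j<n$, so $X^j_{\tau_j}\le0$, and every round after $\tau_j$ has level $j$.

By (4.3), the increments $X_k^{j_k}-X_{k-1}^{j_k}$ have nonpositive conditional means. Their conditional variances are at most 1. Let $N_k$ be the martingale obtained by centering and summing them. Then

$$x+S-\phi\le N_n-N_{\tau_j}\le2\max_k|N_k| .$$

By Kolmogorov's inequality, with $Q$-probability at least $3/4$,

$$S\le\phi-x+4\sqrt n. \tag{4.5}$$

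**Step 4: the cost of the change of measure.** For each level $j$ and prefix $\theta$, set

$$q_j(y\mid\theta)=\frac{\exp\left(-\eta\sum_{i<j}\Delta_y(i\eta)\right)}{1+e^{-j\eta}} .$$

We claim that $\sum_yq_j(y\mid\theta)\le1$. This is clear for $j=0$. For $j\ge1$, convexity bounds the numerator by $\frac1j\sum_{i<j}e^{-j\eta\Delta_y(i\eta)}$, and Lemma 3.3(b) applies.

Let $w(\Theta)$ be the sum of $\prod_kq_{j_k}(\Theta_k\mid\Theta_1\cdots\Theta_{k-1})$ over all the schedules counted in Step 2. Then $\sum_\Theta w(\Theta)\le2^{M+J}$. For the schedule actually used,

$$\frac{e^{-\lambda_kc_k}}{1+e^{-\lambda_k}}=q_{j_k}(\Theta_k\mid\Theta_1\cdots\Theta_{k-1})\exp\Big(\eta\sum_{i<j_k}(X_{k-1}^i-X_k^i)\Big).$$

Since $i<j_k$ exactly when $k\le\tau_i$, the exponents telescope in (4.2):

$$Q(\Theta,\delta)\le w(\Theta)P_\Theta(\delta)\exp\Big(\eta\sum_{i<J}(X_0^i-X_{\tau_i}^i)\Big). \tag{4.6}$$

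Let $F_i\ge0$ be the largest fall of $X^i$ from one checkpoint to the next. If $\tau_i>0$, then $X^i$ was positive at the checkpoint before $\tau_i$. So in all cases

$$X_0^i-X_{\tau_i}^i\le(X_0^i)_++F_i .$$

We bound the two terms in turn. By the definition of $R$, the inequality $m(\nu)<\mu+v$, with $0<v<R$, forces $\nu<L/(R-v)$. Since $m$ is nondecreasing,

$$\eta\sum_{i<J}(X_0^i)_+\le\eta\beta R+\int_0^\infty(x-m(\nu))_+\,d\nu\le A+\int_0^{\beta R}\frac{L\,dv}{R-v}=A+L\ln\frac1{1-\beta}.$$

By (4.3), the conditional means contribute at most $\ell\min(1,\Lambda/2)\le2\sqrt n$ to the fall over one interval. The centered parts of the $M$ falls have second moments summing to at most $n$, so their largest absolute value has mean at most $\sqrt n$. Therefore $\mathbb E_QF_i\le3\sqrt n$. By Markov's inequality, with $Q$-probability at least $3/4$,

$$\eta\sum_{i<J}F_i\le12A. \tag{4.7}$$

**Step 5: a fixed sequence.** Let $\mathcal E$ be the event that (4.5) and (4.7) both hold, so that $Q(\mathcal E)\ge1/2$. By (4.4), (4.6) and $M+J+1\le5A$,

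$$\max_\Theta P_\Theta(\mathcal E)\ge2^{-(M+J+1)}e^{-13A}(1-\beta)^L>e^{-17A}(1-\beta)^L .$$

Now $1-\beta=e^{-1}(1+34A/L)$, and $34A/L=34e\sqrt n/R\le1$. Since $\ln(1+v)\ge v/2$ on $[0,1]$, we get $(1-\beta)^L\ge\varepsilon e^{17A}$.

So every predictor has a fixed sequence on which (4.5) holds with probability greater than $\varepsilon$. Hence

$$r\ge x-4\sqrt n=\mu+\left(1-\tfrac1e\right)R-38\sqrt n .$$

This completes the proof of Theorem 4.1. ∎

### 4.3 Dependence on the Order of the Digits

Permuting the digits leaves the list of values of $\phi$ unchanged, and with it $\mu$ and $\rho$. It can nevertheless move $r$ across the whole range allowed by (1.4).

**Theorem 4.2.** *There is a sequence of levels $\varepsilon$ and pairs of stable targets $\phi^+,\phi^-$, the two members of each pair differing only by a permutation of the digits, along which $(\rho-\mu)/\sqrt n\to\infty$ and*

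$$\frac{r(\phi^+,\varepsilon)-\mu}{\rho-\mu}\to1,\qquad\frac{r(\phi^-,\varepsilon)-\mu}{\rho-\mu}\to1-\frac1e .$$

*Proof:* Fix $0<\gamma\le1/10$ and let $L\to\infty$. Put $K=\lfloor(1-\gamma)L\rfloor$, and for $1\le i\le K$ put

$$\nu_i=\frac L{L-i}\in[1,1/\gamma],\qquad\lambda_i=\nu_i+2\gamma .$$

Block $i$ has $t$ digits. If it contains $j$ ones, its target is

$$\psi_i=j+\mathbf 1\{j<t/(1+e^{\nu_i+\gamma})\},$$

which is stable. Let $m^i$ be the function $m$ of this block target. By (3.6),

$$e^{-\lambda m^i(\lambda)}=\mathbb E\exp\left(-\lambda\mathbf 1\{B<t/(1+e^{\nu_i+\gamma})\}\right),$$

where $B$ is binomial with parameters $t$ and $1/(1+e^\lambda)$. Thus $0\le m^i\le1$. By Chebyshev's inequality we can fix $t$, depending only on $\gamma$, so that

$$m^i(\nu_i)\le\gamma^2,\qquad m^i(\lambda_i)\ge1-\gamma\qquad\text{for all }i\text{ and }L. \tag{4.8}$$

Let $\phi^+$ be $\sum_i\psi_i$ with the blocks presented in the order $1,\dots,K$. Let $\phi^-$ be the same sum in the order $K,\dots,1$. Here $n=tK$, so $\sqrt n=o(L)$. We have $\mu=\sum_im^i(0)$, and the all-zero sequence shows that $\phi_{(1)}\le K$. Therefore

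$$0\le\mu\le\gamma^2L,\qquad\rho\le L. \tag{4.9}$$

Write $Y_i$ for $\psi_i$ minus the score earned in block $i$.

*The decreasing order.* The predictor starts with the reserve $x=(1-e^{-1-\gamma})L$ and subtracts $Y_i$ from it after block $i$.

If $x\ge i$ just before block $i$, it guesses 1 from then on. Each of the $i$ remaining blocks then costs at most 1, so the final reserve is nonnegative.

Otherwise it plays block $i$ with the predictor of (3.7), taking $\lambda=L/(L-x)\in(0,\nu_i)$. By (4.8) and Lemma 3.3(c), $\mathbb Ee^{\lambda Y_i}\le e^\gamma$. The function $U(x)=(1-x/L)_+^L$ satisfies

$$U(x-Y_i)=U(x)\left(1+\frac{Y_i}{L-x}\right)_+^L\le U(x)\,e^{\lambda Y_i}.$$

Replace $U$ by 0 once the predictor has switched to guessing 1. The mean of this process grows by a factor of at most $e^\gamma$ per block, and its final value is at least 1 if the final reserve is negative. The failure probability is thus at most $e^{\gamma K}e^{-(1+\gamma)L}\le\varepsilon$, and

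$$r(\phi^-,\varepsilon)\le(1-e^{-1-\gamma})L. \tag{4.10}$$

*The increasing order.* Fix any predictor and put $x=(1-3\gamma)L$. Let $\tau$ be the first $i$ with $Y_1+\dots+Y_i\ge x$, or $K$ if there is none.

Define $Q$ as in Step 1, with parameter $\lambda_i$ throughout block $i\le\tau$. After block $\tau$ let all digits be 1, so that the later $Y_i$ are nonnegative.

For $i\le\tau$, the variables $Z_i=Y_i-m^i(\lambda_i)$ are bounded in terms of $\gamma$. By (4.3), their conditional means $\bar Z_i$ given the earlier blocks are nonnegative. Chebyshev's inequality gives an event $\mathcal E$, with $Q(\mathcal E)\to1$, on which both

$$\sum_{i\le\tau}(Z_i-\bar Z_i)\quad\text{and}\quad\sum_{i\le\tau}\lambda_i(Z_i-\bar Z_i)$$

are at most $L^{2/3}$ in absolute value.

For large $L$ the threshold $x$ is reached on $\mathcal E$. Otherwise $\tau=K$ and $\sum_iY_i\ge(1-\gamma)K-L^{2/3}>x$, a contradiction. The overshoot is at most $t+1$, and the $\lambda_i$ increase. So on $\mathcal E$,

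$$\begin{aligned}\sum_{i\le\tau}\lambda_iZ_i&\le\lambda_\tau\sum_{i\le\tau}\bar Z_i+o(L)\le\lambda_\tau\,[x-(1-\gamma)\tau]+o(L)\\&\le\frac{(1+2\gamma)L}{L-\tau}(1-3\gamma)(L-\tau)+o(L)\le(1-\gamma)L+o(L).\end{aligned}$$

Let $w_i$ be the probability distribution on block $i$ proportional to $e^{-\lambda_i\psi_i}$. The factor that block $i\le\tau$ contributes to the product in (4.2) is exactly $w_ie^{\lambda_iZ_i}$.

For each of the $K$ possible values of $\tau$, consider the distribution that uses $w_1,\dots,w_\tau$ and then only ones. Let $w$ be the sum of these $K$ distributions. Then (4.4) gives, for large $L$,

$$\max_\Theta P_\Theta\{\phi^+-S\ge x\}\ge K^{-1}e^{-(1-\gamma)L-o(L)}>\varepsilon .$$

Together with Theorem 4.1, this shows that

$$(1-3\gamma)L\le r(\phi^+,\varepsilon)\le\rho. \tag{4.11}$$

By (4.9)–(4.11), $\rho-\mu\ge(1-4\gamma)L$. The first ratio in the theorem lies in $[1-4\gamma,1]$. The second is at most $(1-e^{-1-\gamma})/(1-4\gamma)$, and by (1.4) it is at least $1-1/e-o(1)$. Let $\gamma\to0$, with $L$ growing fast enough. ∎

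### 4.4 Examples

#### 4.4.1 Example 1 - competing with an arbitrary set of sequences

Let $\mathcal F\subseteq\{0,1\}^n$ be nonempty, and let $\phi(\Theta)=n-\operatorname{dist}(\Theta,\mathcal F)$ in Hamming distance. Then $\phi-S$ is the realized regret against the best member of $\mathcal F$, and $\mu\ge0$.

Let $N(d)$ count the sequences at distance at least $d$ from $\mathcal F$. By (1.3), $\rho$ is the least integer $x$ for which some integer $d\ge0$ with $N(d)>0$ satisfies

$$\sum_{l>d+x}\binom nl\le\varepsilon N(d).$$

For every such class and every $\varepsilon\le1/2$, the minimax regret at confidence $1-\varepsilon$ lies between $(1-1/e)\rho-60\sqrt n$ and $\rho$.

#### 4.4.2 Example 2 - the rarer and the commoner digit

Let $j$ be the number of ones in $\Theta$. For $\phi=\min(j,n-j)$ we have $\rho\le0$ and $\mu\ge-\sqrt n/2$. So $\rho-\mu\le\sqrt n/2$ at every confidence level, and the second term of (1.2) is too large by a factor of at least $\sqrt{2L}$.

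For $\phi=\max(j,n-j)$ and $\varepsilon=1/2$, toss one fair coin and repeat its outcome as every guess. This shows that $r\le0$. On the other hand $\mu\sim\sqrt{n/(2\pi)}$, and $\rho\ge0$ because $\phi\ge\lceil n/2\rceil=s_{(2^{n-1}+1)}$. So the additive term in (1.4) cannot be $o(\sqrt n)$.

### 4.5 Summary

For stable targets and $\varepsilon\le1/2$:

(I) The handicap $\rho$ suffices against every opponent.

(II) A handicap below $\mu+(1-1/e)(\rho-\mu)-60\sqrt n$ fails, for every predictor, on some fixed sequence.

(III) Neither coefficient of $\rho-\mu$ in (1.4) can be improved, nor can the order of the additive term.

(IV) By (3.7) and Markov's inequality, predictors of Cover's type achieve every handicap above $\mu+R$. By (4.1), they are optimal within the same factor and additive term.

## 5 Conclusions

In expectation, a stable target is achievable according to how its mean compares with the binomial mean. At a prescribed confidence, the corresponding comparison is between its lower quantiles and the binomial quantiles. The remaining factor $1-1/e$ reflects the order in which the digits arrive, which has no effect on Cover's value.

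The constant 60 has not been optimized. The predictors of Section 4 depend on $n$ and $\varepsilon$, and we make no claim that they can be computed efficiently for a general target.
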